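# On the Computational Complexity of Sampling Sparse Regression Models without a Margin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential mechanism for best subset selection requires a sample from a distribution on sparse models. Its Metropolis–Hastings implementation is known to mix rapidly when the true model is well separated from its competitors. Privacy, however, must also hold on data with no such separation. We remove the separation assumption. If the design has restricted isometry constant $O(1/\log p)$, the double swap chain has relaxation time $O(ps)$ whatever the sizes of the regression coefficients. The result is deterministic, and the response enters only through the residual correlations of one sparse fit. The design condition is optimal up to a universal constant: beyond it, approximate sampling is NP-hard even without noise. As consequences, we obtain a polynomial-time implementation of the mechanism that is private for all bounded responses, and a polynomial-time sampler for the Gaussian spike-and-slab posterior whose sample size is nearly linear in the sparsity.

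## 1 Introduction

We study the sampling problem behind private model selection. The data follow the linear model
$$
y=X\beta+w,\qquad X\in\mathbb R^{n\times p},\qquad \|\beta\|_0\le s, \tag{1}
$$
where the design is fixed and the entries of $w$ are independent, centered and $\sigma$-sub-Gaussian. Write $\gamma^*$ for the support of $\beta$ and $L_\gamma$ for the residual sum of squares of a model $\gamma\subseteq[p]$. The exponential mechanism for best subset selection (BSS) draws from
$$
\pi(\gamma)\propto\exp(-\vartheta L_\gamma),\qquad |\gamma|=s, \tag{2}
$$
where the privacy budget determines $\vartheta$.

Roy, Wang and Tewari (2024) proposed sampling from (2) with a chain that swaps one variable at a time. They bound its mixing time under a *margin condition*, which makes all $s$ coefficients large, together with a bound on the correlations between active and inactive features. Under these conditions $\pi$ is essentially a point mass at $\gamma^*$.

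This leaves out weak coefficients, coefficients near the detection threshold, and an overestimated $s$. In each case $\pi$ can spread over exponentially many models. The omission also affects privacy, because the privacy guarantee applies only after mixing.

Let $\rho$ be the restricted isometry constant of $X/\sqrt n$ of order $2s+2$. Our contributions are as follows.

1. **Rapid mixing without a margin.** If $\rho(1+\vartheta\sigma^2)\log p$ is below a universal constant, then for any $\beta$ in (1), with high probability, the swap chain has relaxation time at most $10ps$. This follows from a deterministic theorem that needs no model for $y$ (Theorem 1).

2. **Matching hardness.** If the constant in the deterministic condition is replaced by a larger one, no polynomial-time algorithm samples approximately from (2), unless $\mathsf{NP}=\mathsf{RP}$ (Theorem 2). Sparse recovery needs only a small constant $\rho$, whereas sampling becomes hard at $\rho\asymp1/\log p$.

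3. **Privacy for every response.** On such designs, the final state of the chain can certify that the chain has mixed. Testing this certificate gives a polynomial-time algorithm that is private for all bounded responses and reproduces (2) under model (1) (Theorem 3).

4. **Posterior sampling with nearly linear sample size.** The Gaussian spike-and-slab posterior with expected sparsity $k$ can be sampled in polynomial time from $O(k\log^3p)$ Gaussian measurements, at any signal-to-noise ratio (Theorem 4).

Together, the first two results determine, up to a constant, the restricted isometry constants for which (2) can be sampled efficiently.

### 1.1 Comparison with Prior Related Works

The analysis of Roy et al. follows the canonical path argument of Yang, Wainwright and Jordan (2016) for Bayesian variable selection; see also Zhou et al. (2022). That argument needs every model except one to have a much more probable neighbor, which fails when coefficients lie near the inclusion threshold. Those papers allow general sparse eigenvalues, so their results are not special cases of ours. Theorem 2 shows that this generality is impossible without a margin.

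Prastakos, Behdin and Mazumder (2025) point out that the privacy of the swap chain rests on a high-probability event. They propose mechanisms based on integer programming instead. Gu and Cai (2026) study other private selectors and their minimax limits. Our subject is the complexity of (2), and we claim no better recovery rate.

Sampling without a margin has been studied for signals drawn from a spike-and-slab prior. Montanari and Wu (2024) treat $n$ proportional to $p$. The closest results are those of Kumar, Sarkar, Tian and Zhu (2025, 2026), which need about $k^3$ and $k^{3/2}$ measurements respectively, up to logarithms.

**Table 1.** Polynomial-time sampling guarantees.

| Paper | Target | Signal | Design |
|---|---|---|---|
| Yang et al. (2016) | $g$-prior posterior | strong or jointly negligible coefficients | sparse eigenvalues, correlation bound |
| Roy et al. (2024) | (2) | margin condition | sparse eigenvalues, correlation bound |
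| Montanari and Wu (2024) | spike-and-slab | from the prior | random, $n\asymp p$ |
| Kumar et al. (2025) | spike-and-slab | from the prior | random, $n=\tilde\Omega(k^3)$ |
| Kumar et al. (2026) | spike-and-slab | from the prior | Gaussian, $n=\tilde\Omega(k^{3/2})$ |
| **This paper** | (2) with $\vartheta\sigma^2=O(1)$ | any $s$-sparse vector | any with $\rho\lesssim1/\log p$ |
| **This paper** | spike-and-slab | from the prior | the same; $n\gtrsim k\log^3p$ if Gaussian |

Our proof uses the discrete Bochner identity of Boudou, Caputo, Dai Pra and Posta (2006). Spectral conditions on pairs of updates also underlie the work of Oppenheim (2018), Anari et al. (2019) and Chen et al. (2025). For Ising models, an operator norm bound on the full interaction matrix gives rapid mixing (Eldan, Koehler and Zeitouni, 2022), and hardness is known beyond it (Galanis, Kalavasis and Kandiros, 2024). In regression the full Gram matrix can have norm of order $p/n$, and the interactions are neither pairwise nor bounded. Section 4.1 explains how we handle these difficulties.

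## 2 Differential Privacy

Two datasets are *neighbors* if they differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP on a family of datasets if
$$
\mathbb P(\mathcal A(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(D')\in E)+\delta
$$
for all neighbors $D,D'$ in the family and all events $E$.

We use the following standard facts (McSherry and Talwar, 2007; Dwork and Roth, 2014).

- If each $L_\gamma$ changes by at most $\Delta$ between neighbors, a sample from (2) is $(2\vartheta\Delta,0)$-DP.
- Adding standard Laplace noise to a statistic of sensitivity $a$ is $(a,0)$-DP.
- Privacy parameters add under adaptive composition.

## 3 Best Subset Selection

Let $\Phi_\gamma$ be the projection onto the columns indexed by $\gamma$, so that $L_\gamma=\|(I-\Phi_\gamma)y\|_2^2$. Throughout, $p\ge3$ and $1\le s\le p$, with $s<p$ when the model size is fixed. The letters $c,C$ denote positive universal constants.

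### 3.1 Residual Correlation

In place of a margin we use
$$
\mathfrak b(y)=\min_{|\gamma|\le s}\ n^{-1/2}\,\|X^\top(I-\Phi_\gamma)y\|_\infty .
$$
This is small when some sparse model leaves a residual that no single feature explains well. That model need not be unique or identifiable.

**Lemma 1.** *Suppose $\rho<1$. Every $y$ satisfies $\mathfrak b(y)^2\le2\|y\|_2^2/s$. Under model (1), with any $\beta$, we have $\mathfrak b(y)^2\le12\sigma^2\log p$ with probability at least $1-2p^{-2}$.*

### 3.2 A Family of Distributions on Models

It is convenient to treat (2) and Bayesian posteriors together. Let $A\in\mathbb R^{p\times p}$ be symmetric, with principal submatrices $A_\gamma$, and let $b\in\mathbb R^p$. Suppose that
$$
\rho=\max_{|\gamma|\le2s+2}\|A_\gamma-I\|_{\rm op}<1 .
$$
Let $\theta^\gamma$ be $A_\gamma^{-1}b_\gamma$ padded with zeros, and put
$$
z(\gamma)=b-A\theta^\gamma,\qquad 
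G(\gamma)=b^\top\theta^\gamma=\max_{\operatorname{supp}\theta\subseteq\gamma}\{2b^\top\theta-\theta^\top A\theta\}. \tag{3}
$$
The vector $z(\gamma)$ vanishes on $\gamma$. Given $\lambda_1,\dots,\lambda_p>0$ and $\alpha\in[0,1]$, define the weights
$$
\Pi(\gamma)=\Big(\prod_{i\in\gamma}\lambda_i\Big)\det(A_\gamma)^{-\alpha/2}\,e^{G(\gamma)/2}. \tag{4}
$$
The target $\pi$ is proportional to $\Pi$ on a state space $\Omega$, which is either $\Omega^{=}=\{|\gamma|=s\}$ or $\Omega^{\le}=\{|\gamma|\le s\}$.

The distribution (2) corresponds to
$$
\Omega=\Omega^{=},\quad A=X^\top X/n,\quad b=\sqrt{2\vartheta/n}\,X^\top y,\quad\lambda_i=1,\quad\alpha=0 .
$$
In that case $\min_{|\gamma|\le s}\|z(\gamma)\|_\infty^2=2\vartheta\,\mathfrak b(y)^2$.

## 4 Efficient Sampling through MCMC

Two states of $\Omega$ are *adjacent* if they differ by one swap, addition or deletion. Set $N=s(p-s)$ on $\Omega^=$ and $N=p(s+1)$ on $\Omega^\le$. The chain moves from $\gamma$ to an adjacent $\gamma'$ with probability
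$$
P(\gamma,\gamma')=\frac1{2N}\min\Big\{1,\frac{\pi(\gamma')}{\pi(\gamma)}\Big\},
$$
and otherwise stays put. On $\Omega^=$ this is the lazy double swap chain analyzed by Roy et al. Summing over unordered adjacent pairs, define
$$
\mathcal D(h)=\sum_{\gamma\sim\gamma'}\min\{\pi(\gamma),\pi(\gamma')\}\,\{h(\gamma)-h(\gamma')\}^2 .
$$

### 4.1 Rapid Mixing of MCMC

**Assumption 1.** There are a set $\gamma^\circ$ with $|\gamma^\circ|\le s$ and a number $\Lambda$ such that
$$
\Lambda\ge\log p+\|z(\gamma^\circ)\|_\infty^2+\max_i|\log\lambda_i|
\qquad\text{and}\qquad\rho\Lambda\le10^{-8}.
$$

The chain does not need to know $\gamma^\circ$. We have not optimized the constants.

**Theorem 1 (Rapid mixing).** *Under Assumption 1, the following hold on either state space.*

*(a) Every $h:\Omega\to\mathbb R$ satisfies $\operatorname{Var}_\pi(h)\le5\,\mathcal D(h)$. Hence the relaxation time is at most $10N$, and from every initial state $\gamma_0$,*
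$$
\|P^t(\gamma_0,\cdot)-\pi\|_{\rm TV}\le\tfrac12\,\pi(\gamma_0)^{-1/2}e^{-t/(10N)} .
$$

*(b) We have $\pi\{\gamma:\|z(\gamma)\|_\infty^2>10^7\Lambda\}\le p^{-8}$.*

*(c) From any state, move to the heaviest adjacent state for as long as this at least doubles the weight. The ascent stops within $Cs\{\Lambda+\log(2+\|b\|_2)\}$ moves, at a state with $\log(1/\pi(\gamma_0))\le Cs\Lambda$.*

The distribution (2) satisfies $\min_\gamma\pi(\gamma)\ge p^{-s}e^{-\vartheta\|y\|_2^2}$. Part (a) and Lemma 1 therefore give the following.

**Corollary 1.** *If $\rho\{\log p+2\vartheta\mathfrak b(y)^2\}\le10^{-8}$, the worst-case $\eta$-mixing time of the swap chain for (2) is at most*
$$
10ps\{\vartheta\|y\|_2^2+s\log p+\log(1/\eta)\}.
$$
*Under model (1), the hypothesis holds with probability at least $1-2p^{-2}$ whenever $\rho(1+24\vartheta\sigma^2)\log p\le10^{-8}$.*

**Remark 1.** The order $s(p-s)$ of the relaxation time is optimal. Take $A=I$, and let $b$ have $s$ equal nonzero entries that tend to infinity. If $h$ is the indicator of the state $\operatorname{supp}b$, then $\operatorname{Var}_\pi(h)/\mathcal D(h)\to1$.

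The main idea of the proof is to apply the Bochner identity to the *excluded* variables. We insert variables at a constant rate and let the data determine the deletions. The identity then involves only the effect of deleting two variables from a model of size at most $s+2$. This effect is governed by a small Gram matrix, which restricted isometry controls.

Two obstacles remain. First, variables with large $t$-statistics interact strongly, but they are deleted so rarely that their contribution is negligible. Second, the local inequality can fail at models that omit a great deal of signal. We control those terms by a maximum principle, using test functions that are harmonic outside a core of plausible models. The proof is in Appendix A.1.

### 4.2 Hardness beyond the Threshold

**Theorem 2 (Hardness).** *There is a universal constant $C_1$ with the following property. Let the integer $p=p(s)\ge s^2$ and the rational $B=B(s)\ge0$ be polynomially bounded and computable in time polynomial in $s$. Consider instances of (2), specified by rational $(A,b)$, that satisfy*
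$$
\min_{|\gamma|\le s}\|z(\gamma)\|_\infty\le B,\qquad\rho\,(\log p+B^2)\le C_1 .
$$
*Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm samples within total variation distance $1/2$ of $\pi$ on all such instances.*

Both terms in the hypothesis of Corollary 1 are therefore needed, for any algorithm. The case $B=0$ is a noiseless $s$-sparse regression.

### 4.3 Mixing Time and Approximate DP

Fix $0<\varepsilon\le1$ and $0<\delta<1/2$. Let $\mathcal F$ be the family of datasets of size $n$ with
$$
\|y\|_\infty\le r,\qquad\max_{i,j}|X_{ij}|\le x_{\max},\qquad\rho\le c/\log(p/\delta),
$$
for a sufficiently small $c$. Set
$$
\Delta=r^2\big(1+x_{\max}\sqrt{2s+2}\big)^2,\qquad\vartheta=\frac{\varepsilon}{4\Delta},\qquad\ell=10^8\log p .
$$
Roy et al. constrain the fitted coefficients to an $\ell_1$-ball. On $\mathcal F$ a ball of radius $r\sqrt{2s+2}$ never binds, and $\Delta$ is their sensitivity bound for that radius.

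**Algorithm 1.**

1. From a fixed state, run the swap chain for $\lceil10ps\{\vartheta nr^2+s\log p+\log(4p^2/\delta)\}\rceil$ steps. Call the result $\gamma$.
2. Compute $g(\gamma)=\vartheta\max_{j\notin\gamma}(L_\gamma-L_{\gamma\cup\{j\}})$.
3. Release $\gamma$ if $g(\gamma)+\mathrm{Lap}(1)\le\ell$. Otherwise release $\bot$.

The last step follows the propose-test-release idea of Dwork and Lei (2009). Any model with small $g$ can serve as $\gamma^\circ$ in Assumption 1. If no such model exists, the test rejects whatever the chain produces, with high probability.

**Theorem 3 (Privacy and utility).** *Algorithm 1 is $(\varepsilon,\delta)$-DP on $\mathcal F$. In particular, for a fixed design satisfying the bounds above, it is private with respect to all responses in $[-r,r]^n$.*

*Suppose the data lie in $\mathcal F$ almost surely and follow (1), with any $\beta$. With probability at least $1-2p^{-2}$, the output law is within total variation distance $2p^{-2}$ of (2). If also $|\gamma^*|=s$ and $\min_{j\in\gamma^*}\beta_j^2\ge C\Delta\log p/(n\varepsilon)$, the output is $\gamma^*$ with probability $1-O(p^{-2})$.*

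The last condition is the high-privacy rate of Roy et al. It is now used only for exact recovery.

### 4.4 Spike-and-Slab Posteriors

Let $\beta_i\sim(1-q_i)\delta_0+q_iN(0,1)$ independently, where $\delta_0$ is the point mass at zero. Put $k=\sum_iq_i$, and let $y=X\beta+w$ with $w\sim N(0,\sigma^2I)$.

**Theorem 4 (Posterior sampling).** *Let $0<\zeta<1/2$ and $s=\min\{p,\lceil C(k+\log(1/\zeta))\rceil\}$. Suppose $X/\sqrt n$ has restricted isometry constant at most $c/\log(p/\zeta)$ at order $3s+2$. For all $q$ and all $\sigma>0$, a polynomial-time algorithm produces a sample whose total variation distance from the posterior of $\beta$, averaged over $y$, is at most $\zeta$.*

For independent standard Gaussian entries, the design condition holds with probability at least $1-\zeta$ once
$$
n\ge C\{k+\log(1/\zeta)\}\log^3(p/\zeta)
$$
(Foucart and Rauhut, 2013, Theorem 9.2).

## 5 Conclusion

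Efficient sampling of sparse regression models does not require the data to identify a model. For sparse signals with $\vartheta\sigma^2=O(1)$, the boundary between easy and hard instances lies at $\rho\asymp1/\log p$, and the double swap chain reaches it up to a constant.

Some limitations remain. The threshold concerns worst-case designs, so the factor $\log^3p$ need not be optimal for random ones. Theorem 3 assumes the design condition and does not test it. We also do not treat posteriors with an unknown noise variance.

## Appendix A. Proof of Main Results

### A.1 Proof of Rapid Mixing (Theorem 1)

Rescale $\Pi$ so that $\Pi=\pi$ on $\Omega$. It remains defined on all sets of size at most $s+2$. We write $\gamma+j$ and $\gamma-i$ for insertion and deletion.

Put $K=10^4$. Assumption 1 gives $\Lambda\ge\log p>1$ and $\rho\le K^{-2}$. With $\theta^\circ=\theta^{\gamma^\circ}$, define
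$$
S=\{j:(\theta_j^\circ)^2>K\Lambda\},\qquad d=s+2-|S|\ge2,
$$
$$
m(\gamma)=|S\setminus\gamma|,\qquad Q(\gamma)=\sum_{j\in S\setminus\gamma}(\theta^\circ_j)^2 .
$$
Thus $Q$ measures the strong signal that $\gamma$ omits. Suppressing the argument $\gamma$,
$$
K\Lambda m\le Q,\qquad|\gamma\setminus S|=d+m-(s+2-|\gamma|). \tag{5}
$$
Let $Q_0=K^2\Lambda d$ and $Q_1=K^3\Lambda d$. The *core* is $\mathcal C=\{\gamma\in\Omega:Q\le Q_0\}$.

The next three lemmas are proved in Appendix B.

**Lemma 2.** *There is $\Pi_*>0$ such that, for all $\gamma\in\Omega$ and $x\ge0$,*
$$
-Q-K\Lambda d\le\log\frac{\Pi(\gamma)}{\Pi_*}\le2\Lambda d-\frac Q3,
\qquad\pi\{Q\ge x\}\le\Pi_*e^{5\Lambda d-x/4}.
$$

**Lemma 3.**

*(a) Each $\gamma\in\Omega\setminus\mathcal C$ has an adjacent state $\gamma^+$ with $\Pi(\gamma^+)/\Pi(\gamma)\ge e^{Q/(8m)}\ge p^{10}$.*

*(b) Each $\gamma\in\mathcal C$ with $\|z(\gamma)\|_\infty^2>10^7\Lambda$ has an adjacent state at least $p^{10}$ times heavier.*

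*(c) If $|\tau|=s+2$ and $Q(\tau)\le Q_1$, some $k\in\tau$ has $(\theta_k^\tau)^2\le3K\Lambda$.*

For $|\tau|\le s+2$ and distinct $i,j\in\tau$, define $\mu_i=\mu_i(\tau)$ and $J_{ij}=J_{ij}(\tau)$ by
$$
\Pi(\tau-i)=\Pi(\tau)\mu_i,\qquad\Pi(\tau-i-j)=\Pi(\tau)\mu_i\mu_je^{J_{ij}},
$$
and set $J_{ii}=0$.

**Lemma 4.** *For each such $\tau$ there are numbers $T_i$ with $T_i^2\le\frac43(\theta_i^\tau)^2$ such that*
$$
|\log\mu_i+T_i^2/2|\le\Lambda,\qquad|J_{ij}|\le1+(T_i^2+T_j^2)/100 . \tag{6}
$$
*On $V=\{i\in\tau:T_i^2\le100K\Lambda\}$, the matrix $(e^{J_{ij}}-1)_{i,j\in V}$ has operator norm at most $1/2$.*

#### Step 1: An auxiliary generator

Let $\Omega_1$ and $\Omega_2$ be the collections of sets obtained by adding, respectively, one and two new elements to a state of $\Omega$. Extend any $f:\Omega\to\mathbb R$, first to sets of size $s+1$ and then to sets of size $s+2$, by
$$
f(\tau)=\frac{\sum_{i\in\tau}\Pi(\tau-i)f(\tau-i)}{\sum_{i\in\tau}\Pi(\tau-i)} .
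$$
For $\tau\in\Omega_1\cup\Omega_2$ and $i\in\tau$, put
$$
\nabla_if(\tau)=f(\tau-i)-f(\tau),\qquad u_i(\tau)=\mu_i(\tau)\nabla_if(\tau),\qquad\bar u(\tau)=\sum_{i\in\tau}u_i(\tau).
$$
Set $\bar u=0$ on all other sets. The extension ensures that $\bar u(\tau)=0$ when $|\tau|>s$.

Define
$$
\mathcal E(f,h)=\sum_{\tau\in\Omega_1}\sum_{i\in\tau}\Pi(\tau-i)\,\nabla_if(\tau)\,\nabla_ih(\tau),\qquad\mathcal E=\mathcal E(f,f).
$$
Collecting the coefficients of $h$ gives $\mathcal E(f,h)=\langle\mathcal Lf,h\rangle_\pi$, where
$$
\mathcal Lf=a-\bar u,\qquad a(\gamma)=\sum_{j\notin\gamma}\{f(\gamma)-f(\gamma+j)\}.
$$
The operator $-\mathcal L$ generates an irreducible reversible chain on $\Omega$. Each absent variable enters at rate one, and a set of size $s+1$ immediately loses an element. On $\Omega^\le$, a present variable $i$ also leaves at rate $\mu_i$.

#### Step 2: The Bochner inequality

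Take $\gamma\in\Omega$, distinct $i,j\notin\gamma$, and $\tau=\gamma+i+j$. Then
$$
\{\nabla_if(\gamma+i)-\nabla_if(\tau)\}\{\nabla_jf(\gamma+j)-\nabla_jf(\tau)\}\ge0,
$$
because both factors equal $f(\gamma)-f(\gamma+i)-f(\gamma+j)+f(\tau)$. Multiply by $\Pi(\gamma)$, expand, and sum over $\gamma$ and ordered pairs $(i,j)$.

- The terms $\nabla_if(\gamma+i)\nabla_jf(\gamma+j)$ sum to $\|a\|_\pi^2-\mathcal E$.
- Grouped by $\tau'=\gamma+i$, the terms $\nabla_if(\gamma+i)\nabla_jf(\tau)$ sum to $\sum_{\tau'\in\Omega_1}\Pi(\tau')\bar u(\tau')a(\tau')=\langle\bar u,a\rangle_\pi$. The other cross terms have the same sum.
- The remaining terms sum to $\sum_{\tau\in\Omega_2}W(\tau)$, where
$$
\begin{aligned}
W(\tau)&=\sum_{i\ne j}\Pi(\tau-i-j)\nabla_if(\tau)\nabla_jf(\tau)\\
&=\Pi(\tau)\Big\{\bar u^2-\|u\|_2^2+\sum_{i\ne j}(e^{J_{ij}}-1)u_iu_j\Big\}.
\end{aligned} \tag{7}
$$

Since $\mathcal Lf=a-\bar u$, it follows that
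$$
\|\mathcal Lf\|_\pi^2\ge\mathcal E+\|\bar u\|_\pi^2-\sum_{\tau\in\Omega_2}W(\tau). \tag{8}
$$
Call $\tau\in\Omega_2$ *exceptional* if $|\tau|=s+2$ and $Q(\tau)>Q_1$. Otherwise call it *regular*.

#### Step 3: Regular sets

For $\tau\in\Omega_1$, let $\mathcal E_\tau=\sum_{i\in\tau}\Pi(\tau-i)\{\nabla_if(\tau)\}^2$. For $|\tau|=s+2$, let $\mathcal E_\tau=\sum_{i\in\tau}\mathcal E_{\tau-i}$. Then $\sum_{\tau\in\Omega_2}\mathcal E_\tau\le p\,\mathcal E$.

Fix a regular $\tau$, and write $\nabla_i=\nabla_if(\tau)$ and $E=\{\mathcal E_\tau/\Pi(\tau)\}^{1/2}$. We claim that
$$
|u_i|\le e^{4K\Lambda-T_i^2/5}E\qquad(i\in\tau). \tag{9}
$$
If $|\tau|\le s+1$, then $u_i^2\le\mu_iE^2$, and (6) gives the claim.

If $|\tau|=s+2$, Lemma 3(c) provides $k\in\tau$ with $T_k^2\le4K\Lambda$. For $i\ne k$,
$$
\nabla_i-\nabla_k=\nabla_if(\tau-k)-\nabla_kf(\tau-i),
$$
so $\Pi(\tau-i-k)(\nabla_i-\nabla_k)^2\le2\mathcal E_\tau$. By (6),
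$$
\mu_i^2(\nabla_i-\nabla_k)^2\le\frac{2\mu_i}{\mu_ke^{J_{ik}}}E^2\le e^{3K\Lambda-0.49T_i^2}E^2 .
$$
Since $\sum_j\mu_j\nabla_j=0$, we also have
$$
\mu_k|\nabla_k|\le\sum_j\mu_j|\nabla_j-\nabla_k|\le pe^{1.5K\Lambda}E .
$$
Finally, $\mu_i/\mu_k\le e^{(2K+2)\Lambda-T_i^2/2}$. Substituting these three bounds into $|u_i|\le\mu_i|\nabla_i-\nabla_k|+(\mu_i/\mu_k)\mu_k|\nabla_k|$ proves (9).

Now consider the last sum in (7). By Lemma 4, pairs inside $V$ contribute at most $\|u\|_2^2/2$. Every other pair has $T_i^2+T_j^2>100K\Lambda$, so (6) and (9) give
$$
|e^{J_{ij}}-1|\,|u_iu_j|\le e^{1+8K\Lambda-0.19(T_i^2+T_j^2)}E^2\le e^{-10K\Lambda}E^2 .
$$
As $p^3e^{-10K\Lambda}\le1/4$, we obtain
$$
\sum_{\tau\text{ regular}}W(\tau)\le\sum_{\tau\text{ regular}}\Pi(\tau)\Big\{\bar u(\tau)^2-\tfrac12\|u(\tau)\|_2^2\Big\}+\frac{\mathcal E}4 . \tag{10}
$$

#### Step 4: Exceptional sets

Suppose now that $\mathcal Lf=0$ on $\Omega\setminus\mathcal C$. By the maximum principle, all values of $f$ lie between its minimum and maximum on $\mathcal C$. The extended values are averages, so they lie in the same interval. Let $\omega$ be the length of this interval.

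Any two core states are joined by at most $3s$ moves within the core. Indeed, from either state we can bring in the missing elements of $S$, removing an element outside $S$ when necessary. These moves decrease $Q$. Two supersets of $S$ are then joined by at most $s$ moves through supersets of $S$.

Along a move from $\gamma$ to $\gamma'$ in the core, $f$ changes by at most $2(\mathcal E/\min_{\mathcal C}\Pi)^{1/2}$. To see this, compare both values with $f(\gamma\cup\gamma')$. Lemma 2 gives $\min_{\mathcal C}\Pi\ge\Pi_*e^{-2Q_0}$, so
$$
\omega^2\le36s^2e^{2Q_0}\mathcal E/\Pi_* .
$$
If $\tau$ is exceptional, each $\tau-i-j$ has $Q>Q_1$. The first line of (7) and Lemma 2 therefore yield
$$
\sum_{\tau\text{ exceptional}}W(\tau)\le p^2\omega^2\,\pi\{Q>Q_1\}
\le36p^4e^{(2K^2+5-K^3/4)\Lambda d}\,\mathcal E\le\frac{\mathcal E}4 . \tag{11}
$$

Insert (10) and (11) into (8). Recall that $\bar u$ vanishes above size $s$. Also, the sets in $(\Omega\cap\Omega_1)\setminus\Omega_2$ are singletons, where $\bar u^2=\|u\|_2^2$. We conclude that
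$$
2\|\mathcal Lf\|_\pi^2\ge\mathcal N(f):=\mathcal E+\sum_{\tau\in\Omega\cap\Omega_1}\Pi(\tau)\|u(\tau)\|_2^2 . \tag{12}
$$

#### Step 5: Lower bound on the spectral gap

We first show that
$$
\mathcal E(f,h)^2\le\mathcal N(f)\,\mathcal D(h). \tag{13}
$$
In $\mathcal N(f)$, the coefficient of $\{\nabla_if(\tau)\}^2$ is $\Pi(\tau-i)(1+\mu_i)$ if $|\tau|\le s$, and $\Pi(\tau-i)$ if $|\tau|=s+1$. Apply Cauchy–Schwarz with these weights. For $|\tau|\le s$, the resulting coefficient of $\{\nabla_ih(\tau)\}^2$ is
$$
\frac{\Pi(\tau-i)}{1+\mu_i}\le\min\{\Pi(\tau-i),\Pi(\tau)\}.
$$
For $|\tau|=s+1$, writing $\pi_i=\Pi(\tau-i)$, the resulting term is
$$
\sum_i\pi_i\{\nabla_ih(\tau)\}^2=\sum_{i<j}\frac{\pi_i\pi_j}{\sum_l\pi_l}\{h(\tau-i)-h(\tau-j)\}^2,
$$
and each coefficient is at most $\min\{\pi_i,\pi_j\}$. No adjacent pair occurs twice, which proves (13).

Given $h$, subtract a constant so that $h1_{\mathcal C}$ has mean zero. By irreducibility, there is $f$ with $\mathcal Lf=h1_{\mathcal C}$. This $f$ satisfies the hypothesis of Step 4. By (12) and (13),
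$$
\|h1_{\mathcal C}\|_\pi^4=\mathcal E(f,h)^2\le2\|h1_{\mathcal C}\|_\pi^2\,\mathcal D(h).
$$
Thus $\|h1_{\mathcal C}\|_\pi^2\le2\mathcal D(h)$.

Outside the core, use Lemma 3(a). The pairs $\{\gamma,\gamma^+\}$ are distinct, and each state has at most $p^2$ adjacent states. Hence
$$
\begin{aligned}
\sum_{\gamma\notin\mathcal C}\pi(\gamma)h(\gamma)^2
&\le2\sum_{\gamma\notin\mathcal C}\pi(\gamma)\big[\{h(\gamma)-h(\gamma^+)\}^2+h(\gamma^+)^2\big]\\
&\le2\mathcal D(h)+2p^{-8}\|h\|_\pi^2 .
\end{aligned}
$$
Adding the two bounds gives $\operatorname{Var}_\pi(h)\le\|h\|_\pi^2\le5\mathcal D(h)$.

The Dirichlet form of $P$ is $\mathcal D/(2N)$, so its spectral gap is at least $1/(10N)$. The usual $L^2$ bound for lazy reversible chains completes part (a).

#### Parts (b) and (c)

The states that are adjacent to a state at least $p^{10}$ times heavier have total mass at most $p^2p^{-10}$. By Lemma 3, this proves (b) and also gives
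$$
\pi(\Omega\setminus\mathcal C)\le p^{-8}. \tag{14}
$$

For (c), put $F=\log(\Pi_*/\Pi(\gamma))$. Lemma 2 gives $-2\Lambda d\le F\le4\|b\|_2^2+Q_0$. If $F>2Q_0$, then $Q\ge F/2>Q_0$, and the best move reduces $F$ by at least $F/(16s)$. Thus $F\le2Q_0$ after $O(s\log(2+\|b\|_2))$ moves. Each later move reduces $F$ by at least $\log2$, so only $O(s\Lambda)$ more can occur.

The final state $\gamma_0$ is in the core by Lemma 3(a). Taking $x=0$ in Lemma 2 gives $\Pi_*\ge e^{-5\Lambda d}$. Hence $\pi(\gamma_0)\ge e^{-2Q_0-5\Lambda d}\ge e^{-Cs\Lambda}$. ∎

### A.2 Proof of Hardness (Theorem 2)

There is $\epsilon_0>0$ such that approximating the maximum independent set within a factor $1-\epsilon_0$ is NP-hard on graphs of maximum degree three (Alimonti and Kann, 2000). As in Luby and Vigoda (1999), we arrange for a sample to reveal a large independent set.

Let $H$ be the adjacency matrix of such a graph on $[s]$, with $s$ large. Its independence number satisfies $\mathrm{OPT}\ge s/4$. Fix an integer $F_0>12/\epsilon_0$, and choose a rational $a>0$ with
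$$
F:=\log\frac{p-s}s+\frac{B^2-a^2}2\in[F_0,2F_0].
$$
Since $p\ge s^2$, we have $a^2\ge B^2+\frac12\log p$ for large $s$. Set
$$
\kappa=\frac{2F_0}{a^2},\qquad\Theta=I-\kappa H,\qquad
A=\begin{pmatrix}\Theta^{-1}&0\\0&I_{p-s}\end{pmatrix},\qquad
b=\begin{pmatrix}a\Theta^{-1}\mathbf 1\\B\mathbf 1\end{pmatrix}.
$$
Then $\|z([s])\|_\infty=B$ and $\rho\le6\kappa\le24F_0/(\log p+B^2)$. We take $C_1=24F_0$.

For a sample $\gamma$, let $U=[s]\setminus\gamma$. The model contains exactly $|U|$ of the last $p-s$ variables. By the deletion identity (16) below, the law of $U$ is proportional to
$$
\psi(U)=\binom{p-s}{|U|}\exp\Big\{\frac{B^2|U|}2-\frac{a^2}2\mathbf 1^\top(\Theta_U)^{-1}\mathbf 1\Big\}.
$$
Let $e(U)$ be the number of edges inside $U$. The Neumann series gives $\mathbf 1^\top(\Theta_U)^{-1}\mathbf 1\ge|U|+2\kappa e(U)$, with equality when $U$ is independent. For $0\le l\le s$,
$$
\Big(\frac{p-s}s\Big)^l\le\binom{p-s}l\le e^s\Big(\frac{p-s}s\Big)^l .
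$$
Therefore $\psi(U)\le e^{s+F(|U|-e(U))}$, while a maximum independent set has weight at least $e^{F\cdot\mathrm{OPT}}$. Summing over at most $2^s$ sets,
$$
\pi\{|U|-e(U)\le\mathrm{OPT}-3s/F_0\}\le2^se^{s-3s}\le e^{-s}.
$$

Deleting one endpoint of each edge in $U$ leaves an independent set of size at least $|U|-e(U)$. A sampler with error $1/2$ thus gives a $(1-12/F_0)$-approximation with probability at least $1/2-e^{-s}$. Repetition gives $\mathsf{NP}\subseteq\mathsf{BPP}$, and hence $\mathsf{NP}=\mathsf{RP}$. ∎

These instances arise from bounded regression data. Multiply $p$ columns of an $n\times n$ Hadamard matrix by $A^{1/2}$ to obtain $X$, and take $y=XA^{-1}b/\sqrt{2\vartheta n}$. Then $|X_{ij}|\le(1-3\kappa)^{-1/2}\le2$, and $\|y\|_\infty\le1$ once $n$ is a large enough polynomial in $p$ and $1/\vartheta$.

### A.3 Proof of Privacy and Utility (Theorem 3)

**Sensitivity.** On $\mathcal F$, a least squares fit with at most $s+1$ variables has squared Euclidean norm at most $2r^2$. Its $\ell_1$-norm is therefore at most $r\sqrt{2s+2}$, and its squared error on any admissible record is at most $\Delta$. Evaluating each dataset's fit on the other shows that $|L_\gamma(D)-L_\gamma(D')|\le\Delta$.

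Consequently $g(\gamma)$ and $g_*=\min_{|\gamma|=s}g(\gamma)$ have sensitivity at most $\varepsilon/2$. The ideal algorithm, which uses an exact sample in its first step, is $(\varepsilon,0)$-DP by composition.

Adding $j$ to $\gamma$ increases $G$ by $z_j(\gamma)^2$ divided by a Schur complement in $[1-\rho,1+\rho]$. Hence
$$
\tfrac13\|z(\gamma)\|_\infty^2\le g(\gamma)\le\|z(\gamma)\|_\infty^2 .
$$

**Privacy.** Fix neighbors in $\mathcal F$. If both have $g_*\ge\ell+\log(1/\delta)$, both runs return $\bot$ with probability at least $1-\delta/2$, whatever the chain does. Their output laws are then within $\delta/2$ in total variation.

Otherwise both have $g_*\le\ell+\log(1/\delta)+1$. Assumption 1 then holds for both with $\Lambda=C\log(p/\delta)$, provided $c$ is small enough. By Corollary 1, each output law is within $\eta=\delta/(4p^2)$ of its ideal counterpart. As in the privacy lemma of Roy et al., the privacy inequality follows with additive term $(1+e^\varepsilon)\eta\le\delta$.

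**Utility.** Each $w_i$ lies in an interval of length $2r$, so it is $r$-sub-Gaussian. Also $\vartheta r^2\le1/4$. By the proof of Lemma 1, with probability at least $1-2p^{-2}$, Assumption 1 holds with $\gamma^\circ=\gamma^*$ and $\Lambda=7\log p$.

On this event, Theorem 1(b) and the Laplace tail show that an exact sample fails the test with probability at most $p^{-8}+p^{-2}/2$. Adding $\eta$ gives the stated distance from (2).

Finally, $\theta^\circ=\sqrt{2\vartheta n}\,\hat\beta$, where $\hat\beta$ is the least squares fit on $\gamma^*$. With probability at least $1-2p^{-2}$, we have $\|\hat\beta-\beta\|_\infty^2\le12r^2\log p/n$. The signal condition then gives $(\theta_j^\circ)^2>2K^2\Lambda$ for all $j\in\gamma^*$. Thus $d=2$ and $\mathcal C=\{\gamma^*\}$, and (14) finishes the proof. ∎

### A.4 Proof of Posterior Sampling (Theorem 4)

Given the support, the posterior is an explicit Gaussian, so it suffices to sample the support.

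First clip each $q_i$ to $[\zeta/(100p),1-\zeta/(100p)]$. This changes the joint law of $(\beta,y)$ by at most $\zeta/100$ in total variation, and the expected error of any sampler by at most $3\zeta/100$. We work with the clipped prior.

Put $\nu=1+n/\sigma^2$. Gaussian integration shows that the support posterior has weights (4), with
$$
A=\frac{I+X^\top X/\sigma^2}\nu,\qquad b=\frac{X^\top y}{\sigma^2\sqrt\nu},\qquad\lambda_i=\frac{q_i}{(1-q_i)\sqrt\nu},\qquad\alpha=1 .
$$
The restricted isometry constant of $A$ is at most that of the design. By a Chernoff bound, $\mathbb P(|\gamma^*|>s)\le\zeta/10$. This probability is also the expected posterior mass outside $\Omega^\le$. Let $C'$ be a large constant.

**Case $\nu\le(p/\zeta)^{C'}$.** Here $\max_i|\log\lambda_i|=O(\log(p/\zeta))$. Given $\gamma^*$, the response is $N(0,\Sigma)$ with $\Sigma=\sigma^2I+X_{\gamma^*}X_{\gamma^*}^\top$. For $j\notin\gamma^*$, the Woodbury identity gives
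$$
z_j(\gamma^*)=\nu^{-1/2}X_j^\top\Sigma^{-1}y .
$$
This is a centered Gaussian with variance at most $\|X_j\|_2^2/(\sigma^2\nu)\le2$. Thus, with probability at least $1-\zeta/5$, Assumption 1 holds with $\gamma^\circ=\gamma^*$ and $\Lambda=O(\log(p/\zeta))$.

Run the ascent of Theorem 1(c) on $\Omega^\le$ for at most the stated number of moves. Then run the chain for $O(ps^2\log(p/\zeta))$ steps. On the event above, the result is within $\zeta/10$ of the truncated posterior. The errors sum to less than $\zeta$.

**Case $\nu>(p/\zeta)^{C'}$.** With probability at least $1-\zeta/20$, every nonzero $|\beta_i|$ exceeds $\zeta/(20p)$. Under our design condition and for $s$-sparse $\beta$, the Dantzig selector has Euclidean error at most $C\sigma\sqrt{s\log(p/\zeta)/n}$ with probability at least $1-\zeta/10$ (Candès and Tao, 2007, Theorem 1.1). For large $C'$, this is less than $\zeta/(40p)$.

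Thresholding at $\zeta/(40p)$ therefore gives a set $\hat\gamma$ with $\mathbb P(\hat\gamma\ne\gamma^*)\le\zeta/4$. This probability equals the expected distance between the support posterior and the point mass at $\hat\gamma$, so we use $\hat\gamma$ as the support. ∎

## Appendix B. Proof of Auxiliary Results

### B.1 Proof of Lemma 1

Starting from the empty model, repeatedly add a feature with the largest absolute inner product with the residual. Since $\|X_j\|_2^2\le2n$, each of the first $s$ additions lowers the residual sum of squares by at least $\mathfrak b(y)^2/2$. This proves the first bound.

Under (1), $n^{-1/2}X_j^\top(I-\Phi_{\gamma^*})y=n^{-1/2}X_j^\top(I-\Phi_{\gamma^*})w$ is sub-Gaussian with variance proxy $2\sigma^2$. A union bound over $j$ proves the second bound. ∎

### B.2 Proof of Lemma 2

We first record some facts for $|\gamma|\le s+2$. Put $\xi=z(\gamma^\circ)$ and $U=\gamma^\circ\setminus\gamma$. Then $b=A\theta^\circ+\xi$, the vector $\xi$ vanishes on $\gamma^\circ$, and $|\gamma\cup\gamma^\circ|\le2s+2$. Since $|\gamma^\circ\setminus S|\le d$, (5) gives
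$$
\|\theta_U^\circ\|_2^2\le Q+K\Lambda d,\qquad\|\xi_\gamma\|_2^2\le\Lambda(d+m).
$$

Write $\Pi(\gamma)=\phi(\gamma)e^{G(\gamma)/2}$. Adding one variable multiplies $\det A_\gamma$ by a number in $[1-\rho,1+\rho]$. Since $|\log\lambda_i|\le\Lambda-1$, each addition or deletion changes $\log\phi$ by at most $\Lambda$. In particular, $|\log(\phi(\gamma)/\phi(S))|\le\Lambda(d+2m)$.

Substituting $v=\theta-\theta^\circ$ in (3) gives
$$
G(\gamma)-G(\gamma^\circ)=\max_v\{2\xi_\gamma^\top v_\gamma-v^\top Av\},
$$
where $v$ is supported on $\gamma\cup U$ and $v_U=-\theta_U^\circ$. Take $v_\gamma=0$ for a lower bound, and use $v^\top Av\ge(1-\rho)\|v\|_2^2$ for an upper bound. This yields
$$
-1.1(Q+K\Lambda d)\le G(\gamma)-G(\gamma^\circ)\le2\Lambda(d+m)-0.9Q .
$$
With $\Pi_*=\phi(S)e^{G(\gamma^\circ)/2}$ and $\Lambda m\le Q/K$, the first claim follows.

For each value of $m$ there are at most $p^m(p+1)^{d+m}\le e^{\Lambda(2d+3m)}$ states. Since $3\Lambda m\le Q/12$, those with $Q\ge x$ have total weight at most $\Pi_*e^{4\Lambda d-x/4}$. There are at most $s+1\le e^{\Lambda d}$ values of $m$, which proves the second claim. ∎

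### B.3 Proof of Lemma 3

Keep the notation of B.2. The normal equations give
$$
(\theta^\gamma-\theta^\circ)_\gamma=A_\gamma^{-1}(A_{\gamma,U}\theta_U^\circ+\xi_\gamma),\qquad\|A_{\gamma,U}\|_{\rm op}\le\rho .
$$
Together with $\|\theta^\circ_{\gamma\setminus S}\|_2^2\le K\Lambda d$, this implies
$$
\begin{aligned}
\|(\theta^\gamma-\theta^\circ)_\gamma\|_2^2&\le4\rho^2Q+4\Lambda(d+m),\\
\|\theta^\gamma_{\gamma\setminus S}\|_2^2&\le2K\Lambda d+8\rho^2Q+8\Lambda(d+m).
\end{aligned} \tag{15}
$$
If $Q\le Q_1$, the second bound is at most $3K\Lambda(d+m)$.

**Part (c).** A set of size $s+2$ has exactly $d+m$ elements outside $S$. Averaging the preceding bound proves the claim.

**An improving move.** Suppose $Z\ge100\Lambda$, $j\notin\gamma$ and $z_j(\gamma)^2\ge Z$. Suppose also that $k\in\gamma$ has $(\theta_k^\gamma)^2\le Z/50$. Evaluate (3) at $\theta^\gamma+z_je_j-\theta_k^\gamma e_k$. Since $z_k=0$,
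$$
G(\gamma+j-k)-G(\gamma)\ge2z_j^2-(1+\rho)\{z_j^2+(\theta_k^\gamma)^2\}\ge0.9Z .
$$
The swap thus multiplies $\Pi$ by at least $e^{0.45Z-2\Lambda}\ge e^{Z/4}$. The same calculation applies to adding $j$ alone. We therefore need to find $k$ only when $|\gamma|=s$.

**Part (a).** Here $\Lambda d<Q/K^2$ and $\Lambda m\le Q/K$. Hence $\|\theta_U^\circ\|_2^2\le2Q$, and both bounds in (15) are at most $Q/100$. Since $\xi_U=0$,
$$
z_U(\gamma)-\theta_U^\circ=(A_U-I)\theta_U^\circ-A_{U,\gamma}(\theta^\gamma-\theta^\circ)_\gamma .
$$
This vector has norm at most $3\rho\sqrt Q$, so $\|z_{S\setminus\gamma}(\gamma)\|_2^2\ge Q/2$. Thus some $j\in S\setminus\gamma$ has
$$
z_j^2\ge Z:=Q/(2m)\ge K\Lambda/2 .
$$
If $|\gamma|=s$, then $|\gamma\setminus S|\ge m$ by (5), so some $k\in\gamma\setminus S$ has $(\theta_k^\gamma)^2\le Q/(100m)=Z/50$. The improving move gains a factor $e^{Z/4}=e^{Q/(8m)}\ge p^{10}$.

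**Part (b).** Take $Z=10^7\Lambda$. If $|\gamma|<s$, an addition suffices, so suppose $|\gamma|=s$. The hypothesis implies $\gamma\ne\gamma^\circ$. Since $S\subseteq\gamma^\circ$ and $|\gamma^\circ|\le s$, the set $\gamma\setminus S$ is nonempty. Its size $d+m-2$ is therefore at least $(d+m)/3$. By the bound following (15), some $k\in\gamma\setminus S$ has $(\theta_k^\gamma)^2\le9K\Lambda\le Z/50$, and the improving move applies. ∎

### B.4 Proof of Lemma 4

Let $\Theta=A_\tau^{-1}$ and $\theta=\theta^\tau$. For $U\subseteq\tau$, the Schur complement formulas give
$$
G(\tau)-G(\tau\setminus U)=\theta_U^\top(\Theta_U)^{-1}\theta_U,\qquad\det A_{\tau\setminus U}=\det A_\tau\,\det\Theta_U . \tag{16}
$$
Define $T_i=\theta_i/\sqrt{\Theta_{ii}}$. Let $R$ have zero diagonal and off-diagonal entries $R_{ij}=\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$. The spectrum of $I+R$ lies between $(1-\rho)/(1+\rho)$ and its reciprocal. Hence
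$$
\|R\|_{\rm op}\le3\rho,\qquad\sum_jR_{ij}^2\le9\rho^2 .
$$
Also $T_i^2\le(1+\rho)\theta_i^2$, because $\Theta_{ii}\ge1/(1+\rho)$.

Applying (16) to sets of size one and two gives
$$
\mu_i=\lambda_i^{-1}\Theta_{ii}^{-\alpha/2}e^{-T_i^2/2},
$$
$$
J_{ij}=\frac{R_{ij}T_iT_j-R_{ij}^2(T_i^2+T_j^2)/2}{1-R_{ij}^2}-\frac\alpha2\log(1-R_{ij}^2).
$$
These formulas imply (6).

Put $M=100K\Lambda$, so that $\rho M\le1/100$. For $i,j\in V$,
$$
|J_{ij}-R_{ij}T_iT_j|\le3MR_{ij}^2,\qquad|J_{ij}|\le2M|R_{ij}|\le1 .
$$
Using $|e^x-1-x|\le x^2$ for $|x|\le1$, we get
$$
|e^{J_{ij}}-1-T_iR_{ij}T_j|\le7M^2R_{ij}^2 .
$$
The matrix $(T_iR_{ij}T_j)_{i,j\in V}$ has operator norm at most $3\rho M$. The remainder is symmetric, with absolute row sums at most $63\rho^2M^2$. The total norm is therefore at most $3\rho M+63\rho^2M^2<1/2$. ∎
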